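# Limits of Sampling Bayesian Network Structures under Ancestral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph (DAG) on $n$ nodes can be sampled perfectly from a modular posterior in time $2^{O(n)}$, even if it must contain a path between two given nodes. We study how far this extends to $k$ required or forbidden paths. Our main results concern samplers that draw a proposal from a probabilistic circuit over parent sets and may then reject it. Their cost is the circuit size plus the expected number of proposals. For $k$ forbidden paths, cost $2^{kn+O(n)}$ suffices. We prove that, for every $\varepsilon>0$, cost $2^{(1-\varepsilon)kn}$ is necessary when $k$ lies between a large constant and a small constant fraction of $n$. When the number of constraints is unrestricted, the worst-case cost is $2^{\Theta(n^2)}$, even if all the paths are required ones. These bounds use no complexity assumption and allow total variation error $1/2$. For arbitrary algorithms, we give weaker, conditional bounds by reductions from clique detection and satisfiability.

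## 1 INTRODUCTION

Bayesian learning of a Bayesian network assigns a posterior probability to every DAG on the modelled variables. Under common assumptions the posterior is *modular*: it factorizes over the nodes and their parent sets. Talvitie et al. [2019] showed how to sample exactly from such a distribution in time $3^n n^{O(1)}$, and Harviainen and Koivisto [2024] lowered the expected time to $O(2.829^n)$ by adding a rejection step. Both bounds are far below the number of DAGs, which is $2^{\Theta(n^2)}$.

Background knowledge, however, often says that one variable is or is not a cause of another. Such *ancestral constraints* [Chen et al., 2016] require or forbid a directed path, and they are not modular. A single constraint can be handled by summing over the descendant set of its first node [Chen et al., 2015, Pensar et al., 2020]. In this way, Harviainen and Koivisto [2024, Theorem 2] obtained a perfect sampler for one required path with preprocessing time $O(3^n n)$. Harviainen and Parviainen [2025] studied multiple constraints and identified both tractable and NP-hard cases. NP-hardness does not rule out time $2^{O(n)}$, so a basic question remains: *Does single-exponential sampling survive when there are many constraints?*

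We show that it does not for a class of samplers that contains those above. A *circuit sampler* builds a proposal distribution from mixtures and products of distributions on individual parent sets, and then applies an arbitrary acceptance test. The circuit may depend on the input in any way, and its probabilities may be computed with subtraction and in unlimited time. We charge only for its size and for the expected number of proposals.

With $k$ constraints, the obvious method enumerates $k$ descendant sets, at cost $2^{kn+O(n)}$. Our main result is that this is optimal for forbidden paths, including the leading constant of the exponent as $k$ grows. For required paths, the cost becomes superexponential once $k$ grows faster than $n/\log n$, and it eventually reaches $2^{\Omega(n^2)}$. Table 1 collects the bounds. To our knowledge, no superexponential lower bounds were known for these problems.

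Our proofs descend from the rectangle method for monotone and decomposable circuits [Jerrum and Snir, 1982, Martens and Medabalimi, 2014, Bova et al., 2016], which has also been applied to approximation [de Colnet and Mengel, 2020]. That method cuts the circuit once. One cut is not enough for a tight bound here, because a sampler can let the two sides guess their shared information independently and reject when they disagree. We construct instances in which every small constant fraction of certain nodes determines almost the whole DAG, and show that a small circuit must then make the same guess many times.

Circuit samplers are a restricted model, and our hard instances are easy for an algorithm tailored to them. We therefore also give reductions that apply to all algorithms.

Table 1: Worst-case cost of circuit samplers with at most $k$ constraints. The lower bounds assume that $k$ exceeds a constant. In the first row, that constant and $\gamma>0$ depend on $\varepsilon$.

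| Constraints | Range | Lower bound | Upper bound |
|---|---|---|---|
| Forbidden paths | $k\le\gamma n$ | $2^{(1-\varepsilon)kn}$ | $2^{kn+O(n)}$ |
| Required paths | $k\le n$ | $n^{\Omega(k)}$ | $2^{kn+O(n)}$ |
| Required paths | $k\le n^2$ | $2^{\Omega(k)}$ | $2^{O(n^2)}$ |
| Either kind alone | unrestricted | $2^{\Omega(n^2)}$ | $2^{O(n^2)}$ |

## 2 PRELIMINARIES

We first define the problem and the model, and then derive the upper bound from earlier work.

### 2.1 ANCESTRAL CONSTRAINTS

Let $N$ be a set of $n$ nodes, and write $D_i$ for the parent set of node $i$ in a DAG $D$. Given nonnegative integer *local scores* $w_i$, the score of $D$ is
$$w(D)=\prod_{i\in N}w_i(D_i).$$
A constraint is a pair $(s,t)$ of distinct nodes, marked as *required* or *forbidden*. We call $s$ its *start node*. A DAG is *feasible* if its score is positive and it has a directed path from $s$ to $t$ for every required pair and for no forbidden pair.

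DAG SAMPLING WITH CONSTRAINTS
**Input:** Local scores and constraints that admit a feasible DAG.
**Output:** A feasible DAG drawn from the distribution $\pi(D)\propto w(D)$.

The *error* of a sampler is the total variation distance between its output distribution and $\pi$. A sampler with error zero is *perfect*. In our constructions, we list the parent sets that each node may take. A listed set has score 1 unless another score is given, and all other sets have score 0.

### 2.2 CIRCUIT SAMPLERS

A *probabilistic circuit* is an acyclic network of gates. Each gate $v$ has a *scope*, which is a nonempty subset of $N$, and it defines a distribution $\mu_v$ on assignments of parent sets to its scope. There are three kinds of gates.

- A *leaf* has one node in its scope and an arbitrary distribution.
- A *sum gate* is a mixture of any number of children with the same scope.
- A *product gate* samples independently from two children with disjoint scopes. Its scope is their union.

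The root has scope $N$, and we denote its distribution by $\mu$. Its outcomes need not be feasible or even acyclic. We write $\mu_v(D)$ for the probability that an outcome of $v$ agrees with $D$ on the scope of $v$. Circuits of this kind have been used to represent structure posteriors by Wang et al. [2022].

A *circuit sampler* for an instance consists of a fixed circuit and an acceptance test. It draws independent proposals from $\mu$ until one is accepted. The test may be randomized and may inspect all choices made in the circuit. If the circuit has $S$ gates and the acceptance probability is $\alpha$, the *cost* is $S+1/\alpha$. All we use about the test is that the output distribution $\pi'$ satisfies
$$\alpha\,\pi'(D)\le\mu(D)\quad\text{for all }D.\tag{1}$$

The model covers every proposal procedure that fixes parent sets one at a time, in an adaptive order, and retains between steps only the set of finished nodes and $B$ further bits. To see this, create a sum gate for every state. Each of its children is the product of a leaf, which fixes one parent set, and the gate of the next state. In the last step the leaf alone suffices. The resulting circuit has $2^{B+O(n)}$ gates.

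The samplers of Talvitie et al. [2019] and Harviainen and Koivisto [2024] retain a constant number of node subsets. They are thus circuit samplers of cost $2^{O(n)}$, although their running times can have a smaller base than their costs.

### 2.3 UPPER BOUND

Let $Q$ be the set of start nodes. Given a DAG, let $\phi(i)$ consist of the nodes of $Q$ from which $i$ is reachable, including $i$ itself if $i\in Q$. By induction along a topological order, $\phi$ is the unique labeling with
$$\phi(i)=(\{i\}\cap Q)\cup\bigcup_{i'\in D_i}\phi(i')\quad\text{for all }i\in N.$$
The labeling determines whether the constraints hold.

For a fixed $\phi$, each equation restricts only one parent set. The DAGs with labeling $\phi$ therefore follow a modular distribution, obtained by setting some local scores to zero. The sampler of Talvitie et al. [2019] generates any modular distribution without rejections, which gives a circuit with $2^{O(n)}$ gates. Mixing over the at most $2^{|Q|n}$ labelings that obey the constraints, weighted by their total scores, yields the following.

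**Proposition 1.** *Every instance with $k$ constraints has a perfect circuit sampler of cost $2^{\min\{k,n\}n+O(n)}$.*

### 2.4 TAIL BOUNDS

We use two standard inequalities. A sum of $m$ independent random variables in $[0,R]$ exceeds its mean by at least $\lambda Rm$ with probability at most $\exp(-2\lambda^2m)$ [Hoeffding, 1963]. For $\rho\le1/2$, an $m$-element set has at most $2^{H(\rho)m}$ subsets of size at most $\rho m$, where $H$ is the binary entropy function.

## 3 LOWER BOUNDS

We begin with a property of $\pi$ that makes every circuit sampler expensive. We then construct a set system and use it to enforce that property with ancestral constraints.

### 3.1 REPEATED GUESSING

**Lemma 2.** *Let $r\ge2$ be an integer, let $M,L\ge1$, and designate $K\ge5r$ nodes as probes. Suppose that a set $\mathcal D$ of at most $M$ DAGs satisfies the following:*

1. *$\pi(\mathcal D)\ge7/8$, and $\pi(D)\le1/M$ for all $D\in\mathcal D$.*
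2. *Every assignment of parent sets to at least $K/(5r)$ probes agrees with at most $L$ members of $\mathcal D$.*

*Then every circuit sampler with error at most $1/2$ has cost at least $M^{1-2/r}/(256L)$.*

*Proof.* Let the circuit have $S$ gates, and put $\tau=K/(5r)\ge1$ and $\theta=8SL/M$. If $\theta>1/32$, then $S>M/(256L)$ and we are done. Assume therefore that $\theta\le1/32$.

Let $\kappa(v)$ be the number of probes in the scope of gate $v$. We associate a function $f_v$ on $\mathcal D$ with every gate that has $\kappa(v)\ge\tau$. If $\kappa(v)\le3\tau$, let $f_v(D)=\mu_v(D)$. If $\kappa(v)>3\tau$, consider the following random walk from $v$.

- At a sum gate, move to a child chosen by the mixture weights.
- At a product gate whose children both have at least $\tau$ probes, stop. We call this a *split*.
- At any other product gate, draw an outcome of a child with fewer than $\tau$ probes and move to the other child. If the outcomes drawn so far cover at least $\tau$ probes, stop there. We call this an *exit*.

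Until the walk stops, its current gate has more than $2\tau$ probes and so is not a leaf. Hence the walk ends in a split or an exit. Let $f_v(D)$ be the probability that it exits and that all the drawn outcomes agree with $D$.

In both cases, $f_v$ counts only outcomes that assign parent sets to at least $\tau$ probes. The second assumption thus gives $\sum_{D\in\mathcal D}f_v(D)\le L$. Call $D\in\mathcal D$ *light* if $f_v(D)\le\theta$ for all these gates $v$. At most $SL/\theta=M/8$ members of $\mathcal D$ are not light, so the light DAGs have probability at least $3/4$ under $\pi$.

Fix a light DAG $D$ and put $e(x)=(x+2\tau)/(5\tau)$. We prove by induction on $\kappa(v)$ that
$$\mu_v(D)\le\theta^{e(\kappa(v))}\quad\text{whenever }\kappa(v)\ge\tau.\tag{2}$$
Write $\kappa=\kappa(v)$. If $\kappa\le3\tau$, then $e(\kappa)\le1$ and (2) follows from lightness. Otherwise, let $u$ be the random gate at which the walk from $v$ stops. Then
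$$\mu_v(D)=\mathbb E\big[\mathbf 1\{\text{the drawn outcomes agree with }D\}\cdot\mu_u(D)\big].$$

At an exit, the drawn outcomes cover at least $\tau$ and fewer than $2\tau$ probes, so $\tau<\kappa-2\tau<\kappa(u)<\kappa$. By induction, exits contribute at most
$$f_v(D)\,\theta^{e(\kappa-2\tau)}\le\theta^{e(\kappa)+3/5}.$$

At a split, the children of $u$ have $\kappa_1,\kappa_2\in[\tau,\kappa)$ probes, where $\kappa_1+\kappa_2>\kappa-\tau$. Thus $e(\kappa_1)+e(\kappa_2)\ge e(\kappa)+1/5$, and by induction splits contribute at most $\theta^{e(\kappa)+1/5}$. Since $\theta^{3/5}+\theta^{1/5}\le1/8+1/2$, inequality (2) follows.

At the root we have $e(K)\ge r$, so $\mu(D)\le\theta^r$ for every light $D$. The sampler outputs a light DAG with probability at least $3/4-1/2$. Summing (1) over the light DAGs gives $\alpha/4\le M\theta^r$. The cost $T$ therefore satisfies
$$1/T\le\alpha\le4M\,(8TL/M)^r.$$
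Rearranging gives $T\ge M^{(r-1)/(r+1)}/(8L)$, which implies the claim. □

### 3.2 A SET SYSTEM

Let $A$ be a set partitioned into $j$ groups of size $q$. A *transversal* is a subset with one element from each group. Given transversals $J_1,\dots,J_K$, an index set $I$, and $Z\subseteq A$, define
$$Z^I=\bigcup\{J_i: i\in I,\ J_i\subseteq Z\}.$$
This is the part of $Z$ that is revealed by asking, for each $i\in I$, whether $J_i\subseteq Z$.

**Lemma 3.** *For all $\delta,\eta\in(0,1)$, there are integers $j,c\ge2$ such that, for all sufficiently large $q$, there are $K=cq$ transversals with the following properties. For every index set $I$ with $|I|\ge\delta K$:*

*(a) at most $\eta|A|$ elements lie outside $\bigcup_{i\in I}J_i$;*

*(b) a uniformly random $Z\subseteq A$ satisfies $\mathbb E\,|Z\setminus Z^I|\le2\eta|A|$.*

*Proof.* Choose integers $j\ge2$, $R$, and $c$, in this order, so that
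$$(1-\eta)^j\le\delta/4,\qquad(1-2^{-j})^R\le\eta,\qquad c\ge\max\{8j/\delta^2,\ 4Rj^2/\delta\}.$$
Draw the transversals independently and uniformly.

Let $B\subseteq A$ have at least $\eta|A|$ elements. By the inequality of arithmetic and geometric means, a random transversal avoids $B$ with probability at most $(1-\eta)^j\le\delta/4$. By Hoeffding's inequality, the probability that $\delta K/2$ or more transversals avoid $B$ is at most $\exp(-\delta^2K/8)\le\exp(-jq)$. There are at most $2^{jq}$ sets $B$. Moreover, the probability that some two elements lie together in three transversals is at most $(jq)^2K^3q^{-6}=j^2c^3/q$. For large $q$, we can thus fix the transversals so that

- every set of at least $\eta|A|$ elements is avoided by fewer than $\delta K/2$ of them, and
- every two elements lie together in at most two of them.

Now fix $I$ and consider only the transversals indexed by $I$. Call $a\in A$ *rich* if $R$ of them contain $a$ and are otherwise pairwise disjoint. Let $B$ be the set of elements that are not rich.

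For $a\in B$, take a maximal collection of transversals that contain $a$ and are otherwise disjoint. It covers at most $Rj$ elements besides $a$, and every transversal through $a$ contains one of these elements. Hence $a$ lies in at most $2Rj$ transversals. It follows that at most $2Rj\cdot jq\le\delta K/2$ transversals meet $B$. At least $\delta K/2$ then avoid $B$, so $|B|<\eta|A|$. This proves (a).

Finally, let $a$ be rich and condition on $a\in Z$. Its $R$ transversals are contained in $Z$ independently, each with probability at least $2^{-j}$. Thus $a\in Z\setminus Z^I$ with probability at most $\eta$. Summing over the rich elements and adding $|B|$ proves (b). □

### 3.3 FORBIDDEN PATHS

We now hide a random binary matrix with almost $kn$ entries in the DAG, and let the probes reveal it.

**Parameters.** Fix $\varepsilon\in(0,1)$. Put $r=\lceil8/\varepsilon\rceil$ and $\delta=1/(5r)$, and choose $\eta\in(0,1/6]$ with $H(3\eta)\le\varepsilon/4$. Take $j$ and $c$ from Lemma 3, and choose $\gamma>0$ with
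$$(2+c)\gamma\le\varepsilon/8,\qquad c\gamma\le\eta^2/2.$$
Suppose that $k_0\le k\le\gamma n$, where $k_0$ is sufficiently large in terms of $\varepsilon$. Apply Lemma 3 with $q=\lfloor k/j\rfloor$, and put $m=n-2|A|-K$. Then
$$|A|\ge(1-\varepsilon/8)k,\qquad m\ge(1-\varepsilon/8)n,\qquad 5r\le K\le\eta^2m.\tag{3}$$

**The instance.** Let $W=16n^2$, and let $d(Z)$ be the number of indices $i$ with $J_i\subseteq Z$. The nodes form four layers.

1. For each $a\in A$, the node $s_a$ has no parents.
2. Each of $m$ *middle nodes* $x$ takes the parent set $\{s_a:a\notin Z_x\}$ for any $Z_x\subseteq A$, with score $(1+W)^{K-d(Z_x)}$.
3. Each of the probes $p_1,\dots,p_K$ takes any set $P$ of middle nodes, with score $W^{|P|}$.
4. For each $a\in A$, the node $t_a$ takes the parent set $\{p_i:a\in J_i\}$.

We forbid the pairs $(s_a,t_a)$, of which there are $|A|\le k$.

**The distribution.** Every path from $s_a$ to $t_a$ has the form $s_a\to x\to p_i\to t_a$ with $a\in J_i\setminus Z_x$. A choice of listed parent sets is therefore feasible exactly when
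$$D_{p_i}\subseteq U_i:=\{x:J_i\subseteq Z_x\}\quad\text{for all }i.$$
For fixed sets $Z_x$, the total score of the feasible choices for the probes is
$$\prod_i(1+W)^{|U_i|}=\prod_x(1+W)^{d(Z_x)}.$$
Multiplying by the scores of the middle nodes gives the constant $(1+W)^{Km}$. Thus the sets $Z_x$ are independent and uniform under $\pi$.

Given these sets, each permitted edge into a probe is absent with probability $1/(1+W)$. Call a feasible DAG *full* if $D_{p_i}=U_i$ for all $i$. By the union bound, a draw from $\pi$ is full with probability at least $15/16$. There are $M=2^{|A|m}$ full DAGs, one for each choice of the sets $Z_x$, and each has probability at most $1/M$.

**Applying Lemma 2.** Let $\mathcal D$ consist of the full DAGs that satisfy
$$\sum_x|Z_x\setminus Z_x^I|\le3\eta|A|m\quad\text{for all }I\text{ with }|I|\ge\delta K.\tag{4}$$
By Lemma 3(b), Hoeffding's inequality, and (3), condition (4) fails with probability at most
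$$2^K\exp(-2\eta^2m)\le\exp(-\eta^2m)\le1/16.$$
Hence $\pi(\mathcal D)\ge7/8$.

In a full DAG, the parent sets of the probes indexed by $I$ determine every $Z_x^I$, because
$$Z_x^I=\bigcup\{J_i:i\in I,\ x\in D_{p_i}\}.$$
If $|I|\ge\delta K$, then by (4) a member of $\mathcal D$ is identified by these parent sets and a set of at most $3\eta|A|m$ further pairs $(a,x)$. The second assumption of Lemma 2 thus holds with $L=M^{H(3\eta)}$. The binary logarithm of the cost is at least
$$\big(1-2/r-H(3\eta)\big)|A|m-8\ \ge\ (1-\varepsilon/2)(1-\varepsilon/8)^2kn-8\ \ge\ (1-\varepsilon)kn.$$
We have proved our main result.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $k_0$ and $\gamma>0$ such that the following holds whenever $k_0\le k\le\gamma n$. There is an instance with $n$ nodes, at most $k$ forbidden paths, no required paths, and local scores of $O(n\log n)$ bits on which every circuit sampler with error at most $1/2$ has cost at least $2^{(1-\varepsilon)kn}$.*

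Together with Proposition 1, this shows that the optimal exponential base for circuit samplers with a fixed number $k$ of forbidden paths is $2^{(1+o(1))k}$ as $k$ grows.

### 3.4 REQUIRED PATHS

We use the same lemmas in two further constructions. Throughout this subsection, let $r=4$, $\delta=1/20$, and $\eta=1/4$, so that $j$ and $c$ are absolute constants. We assume that $k$ is sufficiently large, and we pad each instance to $n$ nodes with isolated nodes.

**Many paths.** Suppose that $k\le n^2$, and put $q=\lfloor\sqrt k/(3jc)\rfloor$. For each of the $j$ groups of $A$, create a block of $2q$ *sources*, which have no parents. For each $a\in A$, create a node $y_a$ that takes any $q$ sources from the block of its group. The probe $p_i$ takes the nodes $y_a$ with $a\in J_i$, together with any $jq$ sources. We require a path from every source to every probe. This uses $(3j+c)q\le n$ nodes and $2jcq^2\le k$ constraints.

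The nodes $y_a$ with $a\in J_i$ use different blocks, so exactly $jq$ sources reach $p_i$ through them. The constraints force $p_i$ to take precisely the other $jq$ sources. Thus $\pi$ is uniform on a set $\mathcal D$ of
$$M=\binom{2q}{q}^{jq}\ge2^{jq^2}$$
DAGs, one for each choice of parents for the nodes $y_a$.

The parent set of $p_i$ determines that of every $y_a$ with $a\in J_i$. By Lemma 3(a), we may take $L=M^{1/4}$. Lemma 2 gives cost at least $M^{1/4}/256=2^{\Omega(k)}$.

**Few paths.** Suppose that $k\le n$, and put $q=\lfloor k/(2jc)\rfloor$ and $b=\lfloor n/(2j)\rfloor$. Let $A'$ be the union of all the transversals, so that $|A'|\ge3|A|/4$ by Lemma 3(a). Create a source $s_a$ for each $a\in A'$ and a block of $b$ middle nodes for each group. A middle node takes any set $P$ of sources of its group, with score $W^{q-|P|}$, where $W=2^{n^2+3}$. A probe takes one middle node from each block. We require a path from $s_a$ to $p_i$ whenever $a\in J_i$. This uses at most $(j+c)q+jb\le n$ nodes and $jcq\le k$ constraints.

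In a feasible DAG, every source has a child. Let $\mathcal D$ consist of the feasible DAGs in which every source has exactly one. Any choice of these children extends to exactly one feasible DAG, so $\mathcal D$ has $M=b^{|A'|}$ members, all of equal score. Every other feasible DAG has a score smaller by a factor of at least $W$. As there are fewer than $2^{n^2}$ DAGs, we get $\pi(\mathcal D)\ge8/9$.

In a member of $\mathcal D$, the parent set of $p_i$ determines the child of every $s_a$ with $a\in J_i$. By Lemma 3(a), we may take $L=b^{|A|/4}\le M^{1/3}$. Lemma 2 gives cost at least $M^{1/6}/256=n^{\Omega(k)}$.

**Theorem 5.** *There are constants $k_0$ and $\beta>0$ such that the following holds for circuit samplers with error at most $1/2$, on instances with $n$ nodes, at most $k$ required paths, and no forbidden paths.*

*(a) If $k_0\le k\le n^2$, some instance with local scores in $\{0,1\}$ requires cost at least $2^{\beta k}$.*

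*(b) If $k_0\le k\le n$, some instance with local scores of $O(n^3)$ bits requires cost at least $n^{\beta k}$.*

Taking $k$ as large as Theorems 4 and 5(a) permit and comparing with Proposition 1 gives the last row of Table 1.

**Corollary 6.** *When the number of constraints is unrestricted, the optimal worst-case cost of circuit samplers is $2^{\Theta(n^2)}$. This holds for forbidden paths alone and for required paths alone, and for any error bound between $0$ and $1/2$.*

## 4 UNRESTRICTED ALGORITHMS

We next show what substantially faster algorithms of any kind would imply. Recent preprints claim to refute the exponential time hypothesis (see the discussion by Kutzkov [2026]), so we state the results as explicit implications.

### 4.1 A FIXED NUMBER OF CONSTRAINTS

Fix $h\ge2$, and let $G$ be a simple graph with $\nu$ vertices and at least one edge. Let $b$ be the least integer with $\binom{2b}{b}\ge\nu$, and give each vertex a distinct *code*, which is a $b$-element subset of $\{1,\dots,2b\}$. For $a,a'\in\{1,\dots,h\}$, create the following nodes, with $W=2^{n^2+3}$.

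- The sources $s_a$ and $s'_a$ have no parents.
- Each of $2b$ *left* nodes takes any set $P$ of unprimed sources, with score $W^{|P|}$. Each of $2b$ *right* nodes does the same with the primed sources.
- The node $p_{aa'}$ takes the code of a vertex $u$ among the left nodes together with the code of a vertex $v$ among the right nodes. We demand that $u=v$ if $a=a'$, and that $uv$ be an edge otherwise.
- The node $t_a$ takes $p_{a1},\dots,p_{ah}$, and the node $t'_a$ takes $p_{1a},\dots,p_{ha}$.

We forbid the $2h$ pairs $(s_a,t_a)$ and $(s'_a,t'_a)$. The number of nodes is $n=4b+h^2+4h=(2+o(1))\log_2\nu$. A feasible DAG exists, since the sources may be left childless.

The constraint $(s_a,t_a)$ says that the children of $s_a$ avoid the left codes chosen by $p_{a1},\dots,p_{ah}$. Thus $s_a$ has at most $b$ children, and it can have $b$ exactly when these codes coincide. The same holds on the right. If all sources have $b$ children, the nodes $p_{aa}$ force the left and right choices to name the same $h$ vertices, and the other nodes $p_{aa'}$ force these vertices to form a clique. Conversely, every $h$-clique gives such a DAG.

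The score $W^{2hb}$ is therefore attained exactly when $G$ has an $h$-clique. All DAGs of lower score together contribute at most $W^{2hb}/8$. If a clique exists, a sampler with error at most $1/2$ reveals one with probability at least $8/9-1/2$.

The total score of the feasible DAGs also decides the question, as it is at least $W^{2hb}$ exactly when a clique exists. By inclusion–exclusion, this total is a signed sum of $2^{2h}$ totals, each of which requires a subset of the pairs and forbids none. The score tables can be written in time $2^nn^{O(1)}$, so we obtain the following.

**Theorem 7.** *Fix $h\ge2$ and $C\ge2$. Suppose that one of the following tasks can be solved in expected time $C^n$, up to factors polynomial in $n$ and the bit length of a local score:*

*(a) sampling with error at most $1/2$ under $2h$ forbidden paths;*

*(b) computing exactly the total score of the feasible DAGs under at most $2h$ required paths.*

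*Then a randomized algorithm detects $h$-cliques in $\nu$-vertex graphs in time $\nu^{2\log_2C+o(1)}$.*

Hence, if randomized detection of $h$-cliques needs time $\nu^{\Omega(h)}$, both tasks need base $2^{\Omega(k)}$ with $k$ constraints. Part (b) concerns the normalizing constants on which the single-path sampler of Harviainen and Koivisto [2024] is built.

### 4.2 MANY CONSTRAINTS

Consider a 3-CNF formula with $m$ clauses. By a standard transformation that increases $m$ by a constant factor, we may assume that each variable occurs at most three times and at most once per clause. We first pack the formula into a matrix. The grouping is a form of harmonious coloring, which Agrawal et al. [2017] used to obtain quadratic exponents.

**The matrix.** Let $q=2^d$ be the least power of two greater than $9\lceil\sqrt m\rceil$. Assign the variables to $q$ columns so that each column gets at most $\lceil\sqrt m\rceil$ variables and the variables of each clause get different columns. This can be done greedily, because at any step at most $3\sqrt m$ columns are full and at most six others are excluded.

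Then assign the clauses to $q$ rows so that clauses in the same row use disjoint columns. This can also be done greedily, because a clause shares a column with at most $9\lceil\sqrt m\rceil$ others. Each cell now holds at most one occurrence of a literal.

Call a binary filling of a column *valid* if, for some assignment to its variables, the ones are exactly the cells holding true literals. Call a filling of a row *valid* if each of its clauses has a one in some cell holding one of its literals. The formula is satisfiable exactly when some binary matrix has only valid rows and columns. All valid fillings can be listed in time $2^{O(q)}$.

**Forbidden paths.** Create a source $s_a$ and a node $t_a$ for each row $a$, and one node for each column. A column node takes the sources at the zeros of any valid filling of the column. The node $t_a$ takes the column nodes at the ones of any valid filling of row $a$. Forbid all pairs $(s_a,t_a)$.

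The constraints hold exactly when every one chosen by a row is also a one in the corresponding column. Adding ones keeps a row valid, so a feasible DAG exists exactly when the formula is satisfiable. Here $n=3q=O(\sqrt m)$.

**Required paths.** We connect the rows to the columns by a butterfly network, in the spirit of the embeddings of Marx [2010]. Index the cells by pairs $(a,x)$ of $d$-bit strings. For $\ell=0,\dots,d$, a *tile of level $\ell$* is a set of cells obtained by fixing the first $\ell$ bits of $a$ and the last $d-\ell$ bits of $x$. Each level partitions the matrix into $q$ tiles. The tiles of level $0$ are the columns, and those of level $d$ are the rows. A tile of level $\ell<d$ meets two tiles of the next level. Within any tile, the bitwise sum $a\oplus x$ takes each value exactly once.

Create sources $(z,0)$ and $(z,1)$ for every $d$-bit string $z$. For each tile of level $\ell$, create a node that chooses a binary filling $X$ of the tile, valid if $\ell\in\{0,d\}$, and takes the parent set
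$$\big\{\big(a\oplus x,\ (X_{ax}+\ell)\bmod2\big):(a,x)\text{ lies in the tile}\big\}.$$
For each pair of intersecting tiles on consecutive levels, create a node whose parents are the two tile nodes. For every shared cell $(a,x)$, require paths to this node from both $(a\oplus x,0)$ and $(a\oplus x,1)$.

Each of the two tile nodes has exactly one of these two sources as a parent. Their levels have opposite parities, so both paths exist exactly when the fillings agree at $(a,x)$. Thus the constraints hold exactly when all levels describe the same matrix. Again, a feasible DAG exists exactly when the formula is satisfiable. Here $n=O(qd)=O(\sqrt m\log m)$.

In either construction, run the sampler for four times its expected time bound and check whether it has returned a feasible DAG. If the formula is satisfiable and the error is at most $1/2$, this happens with probability at least $1/4$ by Markov's inequality. Otherwise it never happens.

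**Theorem 8.** *Let $0<\varepsilon\le1$. Suppose that* DAG SAMPLING WITH CONSTRAINTS *with local scores in $\{0,1\}$ can be solved with error at most $1/2$ in expected time $2^{O(n^{2-\varepsilon})}$, either for forbidden paths alone or for required paths alone. Then a randomized algorithm solves 3-SAT with $m$ clauses in time $2^{O(m^{1-\varepsilon/2}\log^2m)}$.*

In particular, the constructions show that a sampler running in time $2^{O(n)}$ would solve 3-SAT in time $2^{O(\sqrt m\log m)}$.

## 5 CONCLUDING REMARKS

Decomposition followed by rejection gives single-exponential samplers for modular distributions, and a single ancestral constraint does not change this. We showed that the approach cannot be extended to many constraints at comparable cost. For forbidden paths, circuit samplers cannot improve the leading term of the exponent over enumerating all descendant sets. With sufficiently many constraints of either kind, they save at most a constant factor in the exponent over enumerating all DAGs.

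Two gaps remain. For $k$ required paths, our bounds match only when $k$ is of order $n^2$, and we have not determined the largest $k$ that permits cost $2^{O(n)}$. Theorem 5 shows that it is $O(n/\log n)$. For unrestricted algorithms, Theorem 7 conditionally gives base $2^{\Omega(k)}$ but does not determine the constant. Could algebraic methods handle $k$ forbidden paths with base $2^{\rho k}$ for some $\rho<1$ and all large $k$?

## References

A. Agrawal, D. Lokshtanov, S. Saurabh, and M. Zehavi. Split contraction: The untold story. In *STACS*, 2017.

S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

E. Y.-J. Chen, Y. Shen, A. Choi, and A. Darwiche. Learning Bayesian networks with ancestral constraints. In *NIPS*, 2016.

Y. Chen, L. Meng, and J. Tian. Exact Bayesian learning of ancestor relations in Bayesian networks. In *AISTATS*, 2015.

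A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. In *IJCAI*, 2020.

J. Harviainen and M. Koivisto. Faster perfect sampling of Bayesian network structures. In *UAI*, PMLR 244:1558–1568, 2024.

J. Harviainen and P. Parviainen. On tractability of learning Bayesian networks with ancestral constraints. In *AISTATS*, PMLR 258:1765–1773, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.*, 58:13–30, 1963.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3):874–897, 1982.

K. Kutzkov. Accumulating pruning constraints: New exact polynomial-space algorithms for Max 2-SAT. arXiv:2610.39992, 2026.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

D. Marx. Can you beat treewidth? *Theory Comput.*, 6:85–112, 2010.

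J. Pensar, T. Talvitie, A. Hyttinen, and M. Koivisto. A Bayesian approach for estimating causal effects from observational data. In *AAAI*, 2020.

T. Talvitie, A. Vuoksenmaa, and M. Koivisto. Exact sampling of directed acyclic graphs from modular distributions. In *UAI*, 2019.

B. Wang, M. Wicker, and M. Kwiatkowska. Tractable uncertainty for structure learning. In *ICML*, 2022.
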